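\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\PP}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\calF}{\mathcal F}
\newcommand{\calN}{\mathcal N}
\newcommand{\calX}{\mathcal X}

\title{Sharp uncertainty quantification for variational Gaussian process regression with sorted spectral features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse variational Gaussian process regression when the eigenfunctions of the prior are ordered by their empirical coefficients. Nieman, Szab\'o and van Zanten use this device on real data, but their coverage theory requires a fixed ordering. We show that sorting creates a sharp threshold in the number of inducing variables. Credible balls have coverage tending to one below it and to zero above it. The usual choice of this number and the exact posterior both lie on the wrong side. We then estimate the eigenvalues as well, in closed form, and obtain a variational posterior that adapts to the unknown ordering, decay rate and noise level. If the sorted coefficients of the truth are regularly varying, the credible radius divided by the actual error tends to one, for every growing computational budget. Without a budget constraint this radius is the smallest possible for any honest confidence ball, including the constant. For typical signs of the coefficients, the pointwise credible intervals cover asymptotically exactly the nominal fraction of the domain.
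\end{abstract}

\section{Introduction}

Bayesian nonparametric methods are valued for the error bars that accompany the estimate. In large samples these error bars usually come from an approximation to the posterior. For Gaussian process (GP) regression the standard approximation is the variational method of Titsias \cite{titsias}, which uses $m$ inducing variables to reduce the cost from $O(n^3)$ to $O(nm^2)$. Its accuracy in Kullback--Leibler divergence was studied in \cite{burt} and its contraction rates in \cite{nsz22}.

Nieman, Szab\'o and van Zanten \cite{nsz} asked whether the error bars survive the approximation. They took the first $m$ coefficients in the eigenbasis of the prior as inducing variables. They proved that slightly inflated credible balls cover bounded truths that are as smooth as the prior, whether or not $m$ is large enough for optimal recovery. Pointwise coverage for a Brownian motion prior was later obtained in \cite{travis}. In both papers the kernel is chosen before the responses are seen. Contraction rates with a data-driven hyperparameter are derived in \cite{ns25}.

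In applications much more than one hyperparameter may be learned, and \cite[Section 6.2]{nsz} itself gives an example. The air quality series analysed there has strong daily and weekly components, which come late in the usual ordering of the Fourier basis. The authors therefore sort the first $n$ basis functions by the size of their empirical coefficients. They assign the eigenvalue $\tau i^{-1-2\alpha}$ to the function of rank $i$ and keep $m\approx n^{1/(1+2\alpha)}$ inducing variables. Van Soom and De Boi \cite{vansoom} recently proposed the same score for selecting features of sparse GPs, and note that it comes without guarantees. Here a whole permutation is estimated from the data that are then used for inference. Highly parametrised kernels are known from experiments to overfit \cite{ober}, and none of the results above applies. We ask whether the credible sets can still be trusted, and how well they can be calibrated.

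The second question is difficult even without a variational approximation. Honest and fully adaptive confidence balls exist only under restrictions on the truth \cite{li,cailow,nvdg}. Under polished tail or excessive bias conditions, adaptive credible balls cover after inflation by a sufficiently large factor \cite{svv,rs,bn,cs}, which depends on constants of the unknown function class. Other constructions attain the nominal level but control the size at best up to a constant \cite{nicklszabo,ray}. Balls based on unbiased risk estimation \cite{li,beran} can track the loss, but with $n$ candidate coefficients their radius is at least of order $n^{-1/4}$. We know of no earlier adaptive credible ball, variational or exact, whose radius is shown to be optimal including the constant over an arbitrary range of regularities.

\paragraph{Contributions.}
\begin{itemize}
\item For the sorting procedure of \cite{nsz} we find the limit of the ratio of error to credible radius for all $m\to\infty$. Coverage jumps from one to zero at an explicit $m_n^*\asymp(n/\log n)^{1/(1+2\alpha)}$. The choice $m\asymp n^{1/(1+2\alpha)}$ and the exact posterior both fail, even if the truth is zero (Theorem~\ref{t:threshold}).
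\item We construct a variational posterior with estimated eigenvalues. It contracts at the oracle rate of nonlinear approximation, and its inflated credible balls are honest under a polished tail condition on the sorted coefficients (Theorem~\ref{t:rate}).
\item Our main result is that, if the sorted coefficients are regularly varying, the radius of this credible ball is asymptotically equal to the error of its centre (Theorem~\ref{t:exact}). No estimator or honest confidence ball improves on it by a constant factor, even with knowledge of the sorted coefficients (Theorem~\ref{t:lower}). The pointwise intervals have exact average coverage for typical signs (Theorem~\ref{t:band}).
\end{itemize}

Several ingredients are borrowed. The number of inducing variables is chosen by false discovery rate thresholding, whose sharp minimaxity for estimation in the sequence model is due to \cite{abdj}. The lower bound adapts the sparse-prior arguments of \cite{dj}. The scores are debiased as in \cite{zz}. The small eigenvalues are obtained by the extrapolation of Hill and Weissman \cite{hill,weissman}; regular variation plays a similar role for the missing mass of a distribution in \cite{od}. Average coverage is understood as in \cite{nychka}, and its analysis uses a central limit argument of Salem--Zygmund type \cite{sz}.

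\paragraph{Outline.} Section~\ref{s:setup} introduces the model and the variational posterior. Section~\ref{s:fixed} treats sorting with fixed eigenvalues, and Section~\ref{s:adapt} treats estimated eigenvalues. Examples follow in Section~\ref{s:ex}. Theorems and lemmas are proved in Appendix~\ref{s:proofs} and corollaries in Appendix~\ref{s:cor}.

\paragraph{Notation.} We write $\lesssim$ for inequality up to a constant, $\asymp$ for two-sided bounds and $\sim$ for a ratio tending to one. The abbreviation w.h.p.\ means with probability tending to one. Positive constants $c,C$ may change from line to line. We put $[k]=\{1,\dots,k\}$, $|v|_S=(\sum_{j\in S}v_j^2)^{1/2}$ and $h_n=\sqrt{(\log n)/n}$. The sample average is denoted by $\Pn$.

\section{Variational approximations with sorted spectral features}\label{s:setup}

Under $\PP_0$ we observe
\[ y_l=f_0(x_l)+\varepsilon_l,\qquad l=1,\dots,n, \]
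where the $x_l$ have law $\mu$ on a space $\calX$, the $\varepsilon_l$ are $\calN(0,\sigma^2)$ with $\sigma>0$, and all are independent. Let $(\varphi_j)$ be an orthonormal basis of $L^2(\calX,\mu)$, whose norm is $\|\cdot\|$. The first $N=N_n$ basis functions will be sorted.

\begin{ass}
We have $C_\varphi=\sup_{j,x}|\varphi_j(x)|<\infty$, and $n\le N\le n^A$ for a constant $A$.
\end{ass}

This assumption is in force throughout. For two results we also need the basis to be \emph{flat}, meaning that $\|\sum_jc_j(\varphi_j^2-1)\|^2\lesssim\sum_jc_j^2$ for all square summable $(c_j)$. The Walsh basis is flat. So is the real trigonometric basis on a torus, since there the non-zero functions $\varphi_j^2-1$ are $\pm\cos 2\langle k,x\rangle$.

\subsection{Sorted coefficients}

Let $\theta_j=\langle f_0,\varphi_j\rangle$, let $a_i$ be the $i$th largest of the numbers $|\theta_j|$, and put
\[ T(k)=\sum_{i>k}a_i^2,\qquad T(\infty)=0. \]
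Thus $T(k)$ is the squared error of the best $k$-term approximation to $f_0$. We allow $f_0$ to vary with $n$, so that our statements are uniform over function classes. We call $f_0$ \emph{admissible} if there are constants $b,L>0$ such that, for all large $n$,
\begin{equation}\label{e:adm}
a_i^2\le Li^{-1-2b}\quad\text{for all }i,\qquad\qquad |\theta_j|\le n^{-1/2}\quad\text{for all }j>N.
\end{equation}
The second condition says that the first $N$ coefficients include all those above the noise level. Within this range their positions are arbitrary, and $f_0$ need not be bounded.

\subsection{The variational posterior}

Let $\pi$ be a permutation of $[N]$, extended by $\pi(i)=i$ for $i>N$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be summable. The prior is the law of $\sum_i\sqrt{\lambda_i}Z_i\varphi_{\pi(i)}$ with independent standard normal $Z_i$, and the inducing variables are $\langle f,\varphi_{\pi(i)}\rangle$, $i\le m$. Let $\Phi$ be the $n\times m$ matrix with entries $\varphi_{\pi(i)}(x_l)$, and put
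\[ \Sigma=\big(\operatorname{diag}(\lambda_1^{-1},\dots,\lambda_m^{-1})+\sigma^{-2}\Phi'\Phi\big)^{-1}. \]
Under the variational posterior $\Psi$ the inducing variables have law $\calN(\sigma^{-2}\Sigma\Phi'y,\Sigma)$. The other coefficients are independent of them and keep their prior law; see \cite[Section 2.3]{nsz}. We allow $m=\infty$, which gives the exact posterior. Data-dependent values of $\pi,\lambda,m$ and of the noise level are plugged into these formulas.

Write $\hat f=\sum_j\hat\theta_j\varphi_j$ for the mean of $\Psi$. Fix $\gamma\in(0,1)$ and define the credible radius $\rho_n$ by
\[ \Psi\big(\|f-\hat f\|\le\rho_n\big)=1-\gamma. \]
The coverage of the credible ball is $\PP_0(\|\hat f-f_0\|\le\rho_n)$.

\subsection{Normal equations}

The mean $\hat f$ minimises $\sum_l(y_l-f(x_l))^2+\sigma^2\sum_{i\le m}\langle f,\varphi_{\pi(i)}\rangle^2/\lambda_i$ over the closed span of the $\varphi_{\pi(i)}$, $i\le m$. Define
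\[ e_j=\Pn(\varepsilon\varphi_j),\qquad \Delta_j(g)=\Pn(g\varphi_j)-\langle g,\varphi_j\rangle,\qquad d_i=\frac{\sigma^2}{n\lambda_i}. \]
For $j=\pi(i)$ with $i\le m$, stationarity gives $d_i\hat\theta_j=\Pn((y-\hat f)\varphi_j)$. Equivalently,
\begin{equation}\label{e:ne}
(1+d_i)(\hat\theta_j-\theta_j)=e_j-d_i\theta_j+\Delta_j(f_0-\hat f).
\end{equation}
The next lemma controls the last term for all orderings at once. Put $\eta_n^2=\sum_i\min(a_i^2,1/n)$.

\begin{lemma}\label{l:design}
Let $f_0$ be admissible, let $\kappa\in(0,1)$, and let $N'\ge N$ grow at most polynomially in $n$.
\begin{enumerate}
\item For nonrandom $g$ we have $\E\max_{j\le N'}|\Delta_j(g)|\lesssim h_n\|g\|$. W.h.p., $|e_j|\lesssim h_n$ and $|\Delta_j(\varphi_{j'})|\lesssim h_n$ for all $j,j'\le N'$.
\item There is $c>0$ such that w.h.p., for all $S\subset[N']$ with $|S|\le n^\kappa$ and all linear combinations $g$ of at most $n^\kappa$ of $\varphi_1,\dots,\varphi_{N'}$,
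\[ |\Delta(g)|_S\le n^{-c}\|g\|,\qquad |\Delta(f_0-g)|_S\le n^{-c}\big(\|f_0-g\|+\eta_n\big). \]
\end{enumerate}
\end{lemma}

The radius is governed by the spread $V=\int\|f-\hat f\|^2\,d\Psi(f)$.

\begin{lemma}\label{l:radius}
We have $\rho_n^2\asymp V$, with constants depending only on $\gamma$. For $\kappa<1$, w.h.p.\ for all $\pi$, $\lambda$, all $m\le n^\kappa$ and every plugged-in value of $\sigma$,
\[ 0\le V-\sum_{i>m}\lambda_i=\tr\Sigma\le\frac{2\sigma^2m}{n},\qquad |\rho_n^2-V|\lesssim\sqrt{V(\lambda_{m+1}+\sigma^2/n)}. \]
\end{lemma}

\section{Uncertainty quantification with fixed eigenvalues}\label{s:fixed}

We first analyse the procedure of \cite[Section 6.2]{nsz}, with $\sigma$ known. Fix $\tau,\alpha>0$ and take
\begin{equation}\label{e:plain}
z_j=\Pn(y\varphi_j),\qquad |z_{\pi(1)}|\ge\dots\ge|z_{\pi(N)}|,\qquad \lambda_i=\tau i^{-1-2\alpha}.
\end{equation}
Put $\omega^2=\sigma^2+\|f_0\|^2$ and
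\[ \ell_n(\alpha)=\log N-\frac{\log n}{1+2\alpha},\qquad m_n^*=\Big(\frac{\tau\omega^2\,n}{4\alpha\sigma^4\,\ell_n(\alpha)}\Big)^{1/(1+2\alpha)}. \]
Note that $\ell_n(\alpha)\asymp\log n$.

\begin{theorem}\label{t:threshold}
Let the basis be flat, and let $f_0$ be a fixed, bounded, admissible function with $a_i^2=o(i^{-1-2\alpha})$. Consider \eqref{e:plain} with nonrandom $m=m_n\in\mathbb N\cup\{\infty\}$ such that $m\to\infty$ and $m/m_n^*\to r\in[0,\infty]$. Then
\[ \frac{\|\hat f-f_0\|^2}{\rho_n^2}\to r^{1+2\alpha}\qquad\text{in }\PP_0\text{-probability}. \]
In particular, the coverage tends to one if $r<1$ and to zero if $r>1$. Moreover,
\begin{enumerate}
\item if $r<\infty$, then $\rho_n^2=(1+o_P(1))\,\tau m^{-2\alpha}/(2\alpha)$;
\item if $m\gtrsim n^{1/(1+2\alpha)}$, which includes the exact posterior, then $\|\hat f-f_0\|\gtrsim\rho_n\sqrt{\log n}$ w.h.p.
\end{enumerate}
\end{theorem}

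The proof is in Section~\ref{p:threshold}. The conditions on $f_0$ hold for every bounded function with $\sum_jj^{2\alpha}\theta_j^2<\infty$, provided $N\ge n^{1/(2\alpha)}$. Indeed, then $ka_{2k}^2\le T(k)\le\sum_{j>k}\theta_j^2=o(k^{-2\alpha})$. This includes the values $\alpha=1/2$ and $N=n$ used in \cite{nsz}.

For such truths and a fixed ordering, the coverage result of \cite{nsz} needs only an arbitrarily slowly growing inflation. After sorting, with the recommended $m$, any inflation of order $o(\sqrt{\log n})$ leaves the limiting coverage at zero. Reducing $m$ by a power of $\log n$ gives coverage one with no inflation. Thus the sparse approximation is valid in a situation where the posterior it approximates is not. The theorem is asymptotic and concerns random design, so it does not judge the particular data analysis in \cite{nsz}.

The cause of the threshold is that, near it, most selected features owe their rank to noise. The following lemma quantifies this.

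\begin{lemma}\label{l:select}
In the setting of Theorem~\ref{t:threshold}, let $k$ be nonrandom with $m_n^*\lesssim k\lesssim n^{1/(1+2\alpha)}$, and put $u=\sqrt{2\log(N/k)}$. For every $\delta>0$, all but $o_P(k)$ of the indices $j\in\pi([k])$ satisfy
\[ \sqrt n|\theta_j|\le\delta u,\qquad \big|\sqrt n|e_j|-\sigma^2u/\omega\big|\le\delta u. \]
\end{lemma}

Each such feature adds an amount of order $(\log n)/n$ to the squared error, but only of order $1/n$ to the posterior spread.

\section{Uncertainty quantification with estimated eigenvalues}\label{s:adapt}

Below the threshold, the radius in Theorem~\ref{t:threshold} is set by the user's choice of $\tau,\alpha$ and $m$, and it may be far larger than the error. We now let the data determine it. The large empirical coefficients are accurate and can serve as eigenvalues. The small ones are mostly noise, and we replace them by an extrapolation from the large ones.

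\subsection{The procedure}

Fix $0<\underline\alpha\le\overline\alpha<\infty$ and a nonrandom computational budget $M=M_n\in\mathbb N\cup\{\infty\}$. The noise level is unknown.

\emph{Step 1: ordering.} With $z_j$ as in \eqref{e:plain}, let $\tilde\theta_j=\operatorname{sign}(z_j)(|z_j|-n^{-1/5})_+$ and $\tilde f=\sum_{j\le N}\tilde\theta_j\varphi_j$. Put
\[ w_j=\tilde\theta_j+\Pn\big((y-\tilde f)\varphi_j\big)\quad(j\le N),\qquad\hat\sigma^2=\Pn(y-\tilde f)^2, \]
and $w_j=0$ for $j>N$. Choose $\pi$ so that $W_i=|w_{\pi(i)}|$ is nonincreasing.

\emph{Step 2: number of inducing variables.} With $\max\emptyset=0$, let
\[ \hat t(k)^2=\frac{2\hat\sigma^2}{n}\log\frac{N\log^2n}{k},\qquad \hat k=\max\{k\in[N]:W_k\ge\hat t(k)\},\qquad\hat m=\hat k\wedge M. \]

\emph{Step 3: eigenvalues.} Let $\hat a=W_{\hat m+1}\vee\hat t(\hat k+1)$. Let $\hat\alpha$ be the point of $[\underline\alpha,\overline\alpha]$ closest to
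\[ \frac1{\hat m}\sum_{i\le\hat m}\log\frac{W_i}{\hat a}-\frac12, \]
with $\hat\alpha=\underline\alpha$ if $\hat m=0$. Put
\[ \lambda_i=W_i^2\quad(i\le\hat m),\qquad\lambda_i=\hat a^2\Big(\frac{i}{\hat m+1}\Big)^{-1-2\hat\alpha}\quad(i>\hat m). \]

In this section and the next, $\Psi$ is the variational posterior for these $\pi,\lambda,\hat m,\hat\sigma$. It takes $O(nN+n\hat m^2+\hat m^3)$ operations to compute, and needs no sample splitting or numerical optimisation. Define the effective dimension and the oracle rate by
\[ s_n=1+\sum_i\min(1,a_i^2/h_n^2),\qquad \epsilon_n^2=s_nh_n^2=\min_{k\ge0}\Big\{T(k)+(k+1)\frac{\log n}n\Big\}. \]
The last part of the next lemma shows that Step 2 stops before the effect of Lemma~\ref{l:select} sets in.

\begin{lemma}\label{l:scores}
Let $f_0$ be admissible. Then, for some $c>0$,
\begin{enumerate}
\item $\max_{j\le N}|w_j-\theta_j-e_j|=O_P(n^{-1/2-c})$ and $\hat\sigma-\sigma=O_P(n^{-c})$;
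\item $\hat k=O_P(s_n)$;
\item if $s_n\to\infty$ and $D\subset[N]$ is nonrandom with $|D|=O(s_n)$, then $|w-\theta|_{D\cup\pi([\hat k])}=o_P(\epsilon_n)$.
\end{enumerate}
\end{lemma}

\subsection{Contraction rate and coverage}

\begin{theorem}\label{t:rate}
Let $f_0$ be admissible and let $M$ be arbitrary.
\begin{enumerate}
\item We have $\|\hat f-f_0\|^2+\rho_n^2=O_P\big(\epsilon_n^2+T(\lfloor M/2\rfloor)\big)$.
\item If $T(k)\le L_0(k+1)a_{k+1}^2$ for all $k\ge0$, then $\PP_0(\|\hat f-f_0\|\le K\rho_n)\to1$. The constant $K$ depends on the truth only through $b$ and $L_0$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{p:rate}. Since $V\asymp\rho_n^2$, the first statement also gives the contraction rate of $\Psi$. The condition in the second statement is a version of the polished tail condition of \cite{svv} for the sorted sequence.

\subsection{Exact calibration}

Under a stronger condition the unknown constant $K$ can be removed. Let $a=(a_i)$ be a fixed, positive, nonincreasing sequence that is regularly varying:
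\begin{equation}\label{e:rv}
a_{\lceil xk\rceil}/a_k\to x^{-1/2-\beta}\qquad\text{as }k\to\infty,\text{ for all }x>0,
\end{equation}
where $\beta>0$. Section~\ref{s:ex} shows that sorting produces this property even from very irregular coefficients. Let $\calF_n(a)$ be the set of all functions with sorted coefficients $a$ and with $|\theta_j|\le n^{-1/2}$ for $j>N$. Put
\[ t_n^2=\frac{2\sigma^2\ell_n(\beta)}{n},\qquad k_n=\#\{i:a_i>t_n\},\qquad m_n=k_n\wedge M_n. \]

\begin{theorem}\label{t:exact}
Assume \eqref{e:rv} with $\beta\in[\underline\alpha,\overline\alpha]$, and let $M_n\to\infty$ at any speed. Then
\[ \frac{\hat m}{m_n}\to1,\qquad\hat\alpha\to\beta,\qquad\frac{\|\hat f-f_0\|^2}{T(m_n)}\to1,\qquad\frac{\rho_n^2}{T(m_n)}\to1 \]
in $\PP_0$-probability, uniformly over $f_0\in\calF_n(a)$. In particular, for every $\delta>0$,
\[ \inf_{f_0\in\calF_n(a)}\PP_0\Big((1-\delta)\rho_n\le\|\hat f-f_0\|\le(1+\delta)\rho_n\Big)\to1. \]
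\end{theorem}

The proof is in Section~\ref{p:exact}. Any fixed margin, say one per cent, therefore gives coverage tending to one for all these classes. The margin can be built into the prior by multiplying the $\lambda_i$ with $i>\hat m$ by $(1+\delta)^2$. We make no claim about the coverage at $\delta=0$ or about the speed of convergence.

The theorem recovers the message of \cite{nsz} that a small computational budget need not harm coverage. It does so with a learned kernel, and without making the ball conservative: when the budget binds, the radius measures the resulting approximation error exactly.

\begin{remark}
The proof uses $a$ only through \eqref{e:adm} and the limits \eqref{e:rv} and \eqref{e:karamata}. The result is therefore uniform over any family of sequences for which these hold uniformly. One such family consists of all $a$ with $|a_ii^{1/2+\beta}/c-1|\le\delta_i$ for some $\beta\in[\underline\alpha,\overline\alpha]$ and $c\in[1/C,C]$, where $C$ and $\delta_i\to0$ are given.
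\end{remark}

\subsection{Lower bounds}

A combination of at most $M$ basis functions has squared error at least $T(M)$. Since $T(m_n)=T(M_n)\vee T(k_n)$, the next result shows that the error and the radius in Theorem~\ref{t:exact} are optimal for every budget.

\begin{theorem}\label{t:lower}
Assume \eqref{e:rv}. For every estimator $\check f$, which may depend on $a$ and $\sigma$, and every $\delta>0$,
\[ \inf_{f_0\in\calF_n(a)}\PP_0\big(\|\check f-f_0\|^2\le(1-\delta)T(k_n)\big)\to0. \]
Consequently, if a random ball with radius $\check\rho$ has coverage at least $1-\gamma-o(1)$ uniformly over $\calF_n(a)$, then
\[ \liminf_{n\to\infty}\sup_{f_0\in\calF_n(a)}\PP_0\big(\check\rho^2>(1-\delta)T(k_n)\big)\ge1-\gamma. \]
\end{theorem}

The proof is in Section~\ref{p:lower}. Optimality here refers to the situation in which the positions of the large coefficients are unknown. If a good ordering is known in advance, a power of $\log n$ can be saved. If it is not known, the kernel has to be learned, as the following remark shows.

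\begin{remark}
If the kernel and the inducing variables do not depend on the responses, the exact and variational posterior means are affine in $y$. The maximal risk of an affine estimator over $\calF_n(a)$ does not tend to zero. To see this, put $\pm a_1$, with a random sign, at a uniformly chosen one of the $p\ge n/2$ positions in $(N/2,N]$, and fix the other coefficients elsewhere. Given the design, the average risk depends on this prior only through its first two moments. It is therefore at least the Bayes risk for the Gaussian prior with the same moments. With $\Phi_p$ the design matrix of the $p$ positions, this is $\tr(pa_1^{-2}I+\sigma^{-2}\Phi_p'\Phi_p)^{-1}\ge(a_1^{-2}+2C_\varphi^2\sigma^{-2})^{-1}$.
\end{remark}

\subsection{Pointwise credible intervals}

Plots usually display the intervals $I_n(x)=[\hat f(x)\pm q_\gamma\hat v(x)^{1/2}]$. Here $\hat v(x)$ is the variance of $f(x)$ under $\Psi$, and $q_\gamma$ is the standard normal $(1-\gamma/2)$-quantile. Let
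\[ \mathcal C_n=\mu\{x:f_0(x)\in I_n(x)\} \]
be the fraction of the domain on which they cover.

\begin{theorem}\label{t:band}
In the setting of Theorem~\ref{t:exact}, let the basis be flat.
\begin{enumerate}
\item Uniformly over $\calF_n(a)$, we have $\mathcal C_n\ge1-q_\gamma^{-2}-o_P(1)$.
\item Let $f_0$ be obtained from any element of $\calF_n(a)$ by giving its coefficients independent uniform random signs. Then $\mathcal C_n\to1-\gamma$ in probability, jointly over the signs and the data.
\end{enumerate}
\end{theorem}

No margin is needed here. The proof is in Section~\ref{p:band}.

\section{Examples}\label{s:ex}

We take $M=\infty$ in this section. The test function in the simulations of \cite{nsz} has $a_i=(3i)^{-1/2-\beta}/\log(3i)$ and plainly satisfies \eqref{e:rv}. In the next two examples the unsorted coefficients need not be regularly varying.

\subsection{Random series}

The first example covers typical draws from Gaussian, Laplace and spike-and-slab series priors.

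\begin{corollary}\label{c:series}
Let $\theta_j=j^{-1/2-\beta}Z_j$ with $\beta\in[\underline\alpha,\overline\alpha]$. Suppose the $Z_j$ are i.i.d., are not almost surely zero, and have moments of all orders. For almost every realisation, both $\rho_n^2$ and $\|\hat f-f_0\|^2$ equal
\[ (1+o_P(1))\,\frac{\E|Z_1|^{2/(1+2\beta)}}{2\beta}\Big(\frac{2\sigma^2\ell_n(\beta)}{n}\Big)^{2\beta/(1+2\beta)}, \]
uniformly over permutations of the first $N$ coefficients. If $Z_1$ is symmetric and the basis is flat, then $\mathcal C_n\to1-\gamma$ in probability, jointly over $(Z_j)$ and the data.
\end{corollary}

\subsection{Piecewise smooth functions}

Let $\mu$ be uniform on the circle, with $\varphi_1=1$, $\varphi_{2k}(x)=\sqrt2\cos kx$ and $\varphi_{2k+1}(x)=\sqrt2\sin kx$. Take $N=n$ and $\underline\alpha\le1/2\le\overline\alpha$.

\begin{corollary}\label{c:jump}
Let $f_0$ be piecewise $C^1$ on finitely many closed arcs, with at least one jump. Then the limit $c_0=\lim_{K\to\infty}K^{-1}\sum_{k\le K}k(|\theta_{2k}|+|\theta_{2k+1}|)$ exists and is positive. Both $\rho_n^2$ and $\|\hat f-f_0\|^2$ equal $(1+o_P(1))\,c_0\sigma\sqrt{(\log n)/n}$.
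\end{corollary}

\appendix

\section{Proof of the general theorems and lemmas}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:threshold}}\label{p:threshold}

Write $R=\|\hat f-f_0\|$. We use throughout that $h_n^2\asymp(m_n^*)^{-1-2\alpha}$ and $\eta_n^2\lesssim n^{-2\alpha/(1+2\alpha)}\lesssim(m_n^*)^{-2\alpha}$.

\emph{The case $r<\infty$.} Here $h_n^2\lesssim m^{-1-2\alpha}$ and $d_m=O(1/\log n)$, so $m/n=o(m^{-2\alpha})$. Lemma~\ref{l:radius} gives statement 1.

Let $S=\pi([m])$. Since $z_j-\theta_j=e_j+\Delta_j(f_0)$, Lemma~\ref{l:design} gives $\max_{j\le N}|z_j-\theta_j|=O_P(h_n)$. With \eqref{e:adm} it follows that $|\theta_{\pi(i)}|\le a_i+O_P(h_n)$ uniformly in $i$. Hence $\sup_{j\notin S}\theta_j^2=O_P(m^{-1-2\alpha})$. For fixed $K,\delta>0$,
\[ \sum_i\min(a_i^2,Km^{-1-2\alpha})\le\delta Km^{-2\alpha}+T(\lfloor\delta m\rfloor)=(\delta K+o(1))m^{-2\alpha}. \]
Therefore $|\theta|_{S^c}^2=o_P(m^{-2\alpha})$. Also $\theta_{\pi(i)}^2=O_P(i^{-1-2\alpha})$ uniformly in $i\le m$, so
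\[ \sum_{i\le m}d_i^2\theta_{\pi(i)}^2=O_P(m^{2+2\alpha}/n^2)=o_P(m^{-2\alpha}). \]
By Lemma~\ref{l:design}, $|\Delta(f_0-\hat f)|_S\le n^{-c}(R+\eta_n)$ w.h.p. Inserting these bounds in \eqref{e:ne} gives
\[ R=(1+o_P(1))|e|_S+o_P(m^{-\alpha}). \]
If $r=0$, then $|e|_S^2\lesssim mh_n^2=o(m^{-2\alpha})$ w.h.p. If $r>0$, apply Lemma~\ref{l:select} with $k=m$, for which $u^2\sim2\ell_n(\alpha)$, and use $|e_j|\lesssim h_n$ for the exceptional indices. This gives
\[ |e|_S^2=(1+o_P(1))\frac{2\sigma^4m\,\ell_n(\alpha)}{\omega^2n}=(r^{1+2\alpha}+o_P(1))\frac{\tau m^{-2\alpha}}{2\alpha}. \]
In both cases $R^2/\rho_n^2\to r^{1+2\alpha}$.

\emph{The case $r=\infty$.} Let $k=m\wedge\lceil n^{1/(1+2\alpha)}\rceil$, so that $k/m_n^*\to\infty$. We show that w.h.p.
\begin{equation}\label{e:big}
\rho_n^2\lesssim k^{-2\alpha},\qquad R^2\gtrsim kh_n^2.
\end{equation}
Then $R^2/\rho_n^2\gtrsim(k/m_n^*)^{1+2\alpha}$, which proves the limit and statement 2.

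For a given design and ordering, $V$ is the Bayes risk in the auxiliary model where $f$ is drawn from the prior and the sum of its first $m$ terms is observed with noise. So $V$ is at most the average risk of least squares on the first $k$ features. By Lemma~\ref{l:design} their Gram matrix is at least $(n/2)I$ w.h.p. Hence
\[ V\le\frac{2\sigma^2k}n+(1+2C_\varphi^2)\sum_{i>k}\lambda_i\lesssim k^{-2\alpha}, \]
which gives the first bound in \eqref{e:big}.

For the second bound, put
\[ v_j=\Pn((y-\hat f)\varphi_j)=\theta_j-\hat\theta_j+e_j+\Delta_j(f_0-\hat f). \]
Then $|\hat\theta_{\pi(i)}|\le|v_{\pi(i)}|/d_i$ for every $i$. Comparing $\hat f$ with zero in the penalised criterion gives $\Pn(y-\hat f)^2\le\Pn y^2$, so $\sup_j|v_j|=O_P(1)$. Choose $N'\ge N$ of polynomial growth with $\sum_{i>N'}\lambda_i\le n^{-2}$. Then $\sum_{j>N'}\hat\theta_j\varphi_j$ has supremum norm $O_P(1/n)$.

Write $|v|_*$ for the maximum of $|v|_S$ over $S\subset[N']$ with $|S|\le k$. For $p\ge0$, let $g_p$ be the part of $\hat f$ with ranks $pk<i\le((p+1)k)\wedge N'$. If $k=m$, then $g_p=0$ for $p\ge1$. Otherwise $k\ge n^{1/(1+2\alpha)}$, and $\|g_p\|\le|v|_*/d_{pk}\lesssim p^{-1-2\alpha}|v|_*$ for $p\ge1$. In either case $\sum_{p\ge1}\|g_p\|\lesssim|v|_*$. Applying Lemma~\ref{l:design} to $f_0-g_0$ and to each $g_p$, we obtain w.h.p.
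\[ |\Delta(f_0-\hat f)|_*\lesssim n^{-c}(R+\eta_n+|v|_*)+O_P(\sqrt k/n). \]
On the other hand, $|v|_*\le R+C\sqrt kh_n+|\Delta(f_0-\hat f)|_*$ and $\eta_n\lesssim\sqrt kh_n$. Together these give
\[ |\Delta(f_0-\hat f)|_*=o_P(R+\sqrt kh_n). \]
The $d_i$ with $i\le k$ are bounded. By Lemma~\ref{l:select} with a small $\delta$, w.h.p.\ at least $k/2$ of the ranks $i\le k$ satisfy $|e_{\pi(i)}-d_i\theta_{\pi(i)}|\gtrsim h_n$. Taking the Euclidean norm of \eqref{e:ne} over these ranks gives $\sqrt kh_n\lesssim R+o_P(R+\sqrt kh_n)$. This proves \eqref{e:big}. \qed

\subsection{Proof of Theorem \ref{t:rate}}\label{p:rate}

Admissibility gives $s_n\lesssim n^{1/(1+2b)}$. Fix $\kappa\in(1/(1+2b),1)$. By Lemmas~\ref{l:design} and~\ref{l:scores} and by \eqref{e:adm}, w.h.p.
\begin{equation}\label{e:good}
\sup_i|W_i-a_i|\le\sup_j|w_j-\theta_j|\lesssim h_n,\qquad\hat k\le n^\kappa,\qquad\hat t(\hat k+1)\asymp h_n.
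\end{equation}
All bounds below hold w.h.p. Let $S=\pi([\hat m])$. For $i\le\hat m$ we have $W_i\ge\hat a\gtrsim h_n$, and hence
\[ d_i|\theta_{\pi(i)}|\le\frac{\hat\sigma^2(W_i+Ch_n)}{nW_i^2}\lesssim\frac{h_n}{\log n}. \]
Use this in \eqref{e:ne}, together with Lemma~\ref{l:design} and $\eta_n^2\le|\theta|_{S^c}^2+\hat m/n$. We get
\begin{equation}\label{e:head}
|\hat\theta-\theta|_S\lesssim|e|_S+\frac{\sqrt{\hat m}\,h_n}{\log n}+n^{-c}|\theta|_{S^c}.
\end{equation}

Let $D_k$ be the set of indices of the $k$ largest $|\theta_j|$, with ties broken by index, and write $D=D_{\hat m}$. The sets $S$ and $D$ have equal size, and $S$ carries the largest $|w_j|$. Thus $|w|_{D\setminus S}\le|w|_{S\setminus D}$, and so $|\theta|_{D\setminus S}\le|\theta|_{S\setminus D}+2|w-\theta|_{S\cup D}$. It follows that
\begin{equation}\label{e:tail}
\sqrt{T(\hat m)}\le|\theta|_{S^c}\le\sqrt{T(\hat m)}+2|w-\theta|_{S\cup D_{\hat m}}.
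\end{equation}
Comparison with an integral gives
\begin{equation}\label{e:sumlambda}
0\le\sum_{i>\hat m}\lambda_i-\frac{(\hat m+1)\hat a^2}{2\hat\alpha}\le\hat a^2.
\end{equation}
By \eqref{e:good}--\eqref{e:sumlambda} and Lemma~\ref{l:radius},
\begin{equation}\label{e:orders}
\|\hat f-f_0\|^2\lesssim T(\hat m)+\hat mh_n^2,\qquad\rho_n^2\asymp(\hat m+1)\hat a^2.
\end{equation}

Since $W_{\hat k+1}<\hat t(\hat k+1)$, we have $a_{\hat k+1}\lesssim h_n$ and hence $T(\hat k)\lesssim\epsilon_n^2$. Also $(\hat k+1)h_n^2=O_P(\epsilon_n^2)$ by Lemma~\ref{l:scores}. If $\hat m=\hat k$, then $\hat a\lesssim h_n$. Otherwise $\hat m=M$ and $\hat a\le a_{M+1}+Ch_n$, while $(M+1)a_{M+1}^2\le2T(\lfloor M/2\rfloor)$. Statement 1 now follows from \eqref{e:orders}.

For statement 2, note that $a_{\hat m+1}\le W_{\hat m+1}+Ch_n\lesssim\hat a$. The polished tail condition gives $T(\hat m)+\hat mh_n^2\lesssim(1+L_0)(\hat m+1)\hat a^2$, and \eqref{e:orders} completes the proof. \qed

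\subsection{Proof of Theorem \ref{t:exact}}\label{p:exact}

We use standard facts on regular variation \cite[Sections 1.3, 1.5 and 1.9]{bgt}. The convergence in \eqref{e:rv} is locally uniform in $x$, and
\begin{equation}\label{e:karamata}
\frac{\log a_k}{\log k}\to-\frac12-\beta,\qquad T(k)\sim\frac{ka_k^2}{2\beta},\qquad\frac1k\sum_{i\le k}\log\frac{a_i}{a_k}\to\frac12+\beta.
\end{equation}
The second limit is Karamata's theorem. The third follows by dominated convergence from Potter's bound $1\le a_i/a_k\le C(k/i)^{1+\beta}$ for $i\le k$.

It suffices to treat an arbitrary sequence $f_0\in\calF_n(a)$. Such a sequence is admissible. We have $a_{k_n}\sim t_n\asymp h_n$, $s_n\asymp k_n$ and $\log k_n\sim(\log n)/(1+2\beta)$. Hence $\hat t(k)/t_n\to1$ in probability whenever $k\asymp k_n$. Since $a_{2k_n}\gg n^{-1/2}$, the set $D_{2k_n}$ lies in $[N]$, and Lemma~\ref{l:scores} gives
\begin{equation}\label{e:U}
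|w-\theta|_U^2=o_P(k_nt_n^2),\qquad U=D_{2k_n}\cup\pi([\hat k]).
\end{equation}

\emph{The number of inducing variables.} Fix $\delta\in(0,1/2)$. For some $\delta'>0$ and all large $n$, the $\lfloor(1-\delta)k_n\rfloor$ largest $|\theta_j|$ exceed $(1+2\delta')t_n$. By \eqref{e:U}, all but $o_P(k_n)$ of these indices have $|w_j|\ge(1+\delta')t_n$. So w.h.p.\ $W_k\ge\hat t(k)$ at $k=\lfloor(1-2\delta)k_n\rfloor$, and then $\hat k\ge k$.

Conversely, $\hat k=O_P(k_n)$ implies $W_{\hat k}\ge(1-o_P(1))t_n$. By \eqref{e:U}, all but $o_P(k_n)$ indices in $\pi([\hat k])$ have $|\theta_j|\ge(1-\delta)t_n$. The total number of indices with this property is $\sim(1-\delta)^{-2/(1+2\beta)}k_n$. As $\delta$ is arbitrary, $\hat k/k_n\to1$ and $\hat m/m_n\to1$ in probability.

\emph{The error.} W.h.p.\ the set $U$ contains the indices of the $\hat k$ largest $|w_j|$ and of the $\hat k$ largest $|\theta_j|$. Sorting is a contraction in the Euclidean norm, so \eqref{e:U} gives $\sum_{i\le\hat k}(W_i-a_i)^2=o_P(k_nt_n^2)$. Write $\bar a=a_{m_n}$, so that $\bar a>t_n$. We claim that
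\begin{equation}\label{e:small}
|w-\theta|_{S\cup D_{\hat m}}^2+|e|_S^2+\sum_{i\le\hat k\wedge2m_n}(W_i-a_i)^2=o_P(m_n\bar a^2).
\end{equation}
Passing to a subsequence, we may assume that $m_n/k_n\to\chi\in[0,1]$. If $\chi>0$, then $k_nt_n^2\asymp m_n\bar a^2$, and the claim follows from the bounds just obtained and part 1 of Lemma~\ref{l:scores}. If $\chi=0$, then $h_n=o(\bar a)$, and the left side is $O_P(m_nh_n^2)$ by \eqref{e:good} and Lemma~\ref{l:design}. This proves \eqref{e:small}.

Since $T(m_n)\asymp m_n\bar a^2$ and $T(\hat m)/T(m_n)\to1$, the bounds \eqref{e:head} and \eqref{e:tail} now yield
\begin{equation}\label{e:split}
|\hat\theta-\theta|_S^2=o_P(T(m_n)),\qquad|\theta|_{S^c}^2=(1+o_P(1))T(m_n).
\end{equation}
The sum of these two terms is $\|\hat f-f_0\|^2$.

\emph{The eigenvalues.} Fix a small $\delta>0$. By \eqref{e:small}, some rank $i$ between $(1-2\delta)m_n$ and $(1-\delta)m_n$ has $W_i=a_i+o_P(\bar a)$. W.h.p.\ $i\le\hat m$, so $\hat a\le W_i$. Letting $\delta\downarrow0$ gives $\hat a\le(1+o_P(1))\bar a$.

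If $\chi=1$, then $\hat a\ge\hat t(\hat k+1)=(1+o_P(1))\bar a$. If $\chi<1$, then w.h.p.\ the ranks between $(1+\delta)m_n$ and $(1+2\delta)m_n$ lie in $(\hat m,\hat k\wedge2m_n]$. One of them has $W_i=a_i+o_P(\bar a)$, and $\hat a\ge W_i$. In both cases we conclude that $\hat a/\bar a\to1$.

For $i\le\hat m$, both $W_i$ and $a_i$ are therefore at least $\bar a/2$ w.h.p. By the Cauchy--Schwarz inequality and \eqref{e:small},
\[ \frac1{\hat m}\sum_{i\le\hat m}|\log W_i-\log a_i|\le\frac2{\hat m\bar a}\sum_{i\le\hat m}|W_i-a_i|=o_P(1). \]
With \eqref{e:karamata} and $\hat a/a_{\hat m}\to1$, this shows $\hat\alpha\to\beta$. By \eqref{e:sumlambda}, $\sum_{i>\hat m}\lambda_i=(1+o_P(1))T(m_n)$. Finally, $\hat m/n$ and $\lambda_{\hat m+1}=\hat a^2$ are both $o_P(T(m_n))$. Lemma~\ref{l:radius} gives $\rho_n^2/T(m_n)\to1$. \qed

\subsection{Proof of Theorem \ref{t:lower}}\label{p:lower}

Fix a small $\delta_1>0$ and a large $K$. Let $I=\{i:(1+\delta_1)k_n<i\le Kk_n\}$ and $B=\lfloor N/(2Kk_n)\rfloor$, so that $\log B\sim\ell_n(\beta)$. Choose disjoint sets of integers $\mathcal B_i\subset(N/2,N]$, $i\in I$, each of size $B$.

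Define a random $f_0$ as follows. For $i\in I$, put $a_i$ at a position $J_i$ drawn uniformly from $\mathcal B_i$, independently over $i$. For $i\notin I$, put $a_i$ at position $i$ if $i\le N/2$, and at position $N+i$ otherwise. All remaining coefficients are zero. Since $a_i=o(i^{-1/2})$ and $N\ge n$, this function lies in $\calF_n(a)$ for large $n$.

By \eqref{e:rv} there is $\delta_2>0$ such that $na_i^2/(2\sigma^2)\le(1-2\delta_2)\log B$ for all $i\in I$ and large $n$. Fix $i\in I$ and condition on the other positions. Let $P_j$ be the law of the data when $J_i=j$, and let $Q$ be the law when $a_i$ is omitted. Under $P_j$,
\[ \log\frac{dP_j}{dQ}=\sum_{l=1}^n\Big(\frac{a_i\varphi_j(x_l)\varepsilon_l}{\sigma^2}+\frac{a_i^2\varphi_j(x_l)^2}{2\sigma^2}\Big) \]
has mean $na_i^2/(2\sigma^2)$ and variance $O(\log n)$. By Chebyshev's inequality, $P_j(dP_j/dQ>B^{1-\delta_2})=O(1/\log n)$.

Let $\check\theta_j$ be the coefficients of $\check f$. Put $X=|\check\theta|_{\mathcal B_i}$ and $\mathcal L_i=\{j\in\mathcal B_i:\check\theta_j^2>\delta_1X^2\}$. Then $|\mathcal L_i|\le1/\delta_1$, and
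\[ \frac1B\sum_{j\in\mathcal B_i}P_j(j\in\mathcal L_i)\le B^{-\delta_2}\,\E_Q|\mathcal L_i|+O(1/\log n)\to0. \]
This holds uniformly in $i$ and in the other positions, so $\max_{i\in I}\PP(J_i\in\mathcal L_i)\to0$. If $J_i\notin\mathcal L_i$, then
\[ |\check\theta-\theta|_{\mathcal B_i}^2\ge a_i^2-2\sqrt{\delta_1}a_iX+X^2\ge(1-\delta_1)a_i^2. \]
By Markov's inequality, $\sum_{i\in I}a_i^21\{J_i\in\mathcal L_i\}=o_P(\sum_{i\in I}a_i^2)$ under the joint law of $f_0$ and the data. With \eqref{e:karamata} we obtain
\[ \|\check f-f_0\|^2\ge(1-\delta_1)\big((1+\delta_1)^{-2\beta}-K^{-2\beta}-o_P(1)\big)T(k_n). \]
Choose $\delta_1$ and $K$ so that the limiting constant exceeds $1-\delta$. The infimum over $f_0$ is at most the average, which proves the first claim. For the second, let $\check f$ be the centre of the ball and note that $\check\rho\ge\|\check f-f_0\|$ whenever the ball covers. \qed

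\subsection{Proof of Theorem \ref{t:band}}\label{p:band}

Write $T=T(m_n)$. The function $\hat v$ is the sum of a nonnegative function with integral $\tr\Sigma$ and of $\sum_{i>\hat m}\lambda_i\varphi_{\pi(i)}^2$. By flatness and the end of Section~\ref{p:exact},
\begin{equation}\label{e:var}
\int|\hat v-T|\,d\mu\le\tr\Sigma+C\Big(\sum_{i>\hat m}\lambda_i^2\Big)^{1/2}+\Big|\sum_{i>\hat m}\lambda_i-T\Big|=o_P(T).
\end{equation}
Since $\|\hat f-f_0\|^2/T\to1$, statement 1 follows from Markov's inequality under $\mu$.

For statement 2, let $D=D_{m_n}$, which does not depend on the signs. With $\bar a=a_{m_n}$, the definition of $D$ and \eqref{e:split} give
\[ \sum_{j\in S\triangle D}|\theta_j^2-\bar a^2|=|\theta|_{S^c}^2-T+(\hat m-m_n)\bar a^2=o_P(T). \]
If $|\theta_j^2-\bar a^2|>\delta\bar a^2$, then $\theta_j^2\le(1+1/\delta)|\theta_j^2-\bar a^2|$. For small $\delta$ and large $n$, the number of remaining indices is at most $C\delta m_n$, by \eqref{e:rv}. Hence $|\theta|_{S\triangle D}^2=o_P(T)$. Together with \eqref{e:split}, this shows that, uniformly in the signs,
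\begin{equation}\label{e:resid}
\|T^{-1/2}(f_0-\hat f)-g_n\|=o_P(1),\qquad g_n=\sum_{j\notin D}c_j\varphi_j,\quad c_j=\theta_j/\sqrt T.
\end{equation}

Here $\sum c_j^2=1$ and $\max c_j^2\le\bar a^2/T\to0$. Let $X,X'$ be independent with law $\mu$. By flatness and orthonormality respectively, the variables
\[ \sum_{j\notin D}c_j^2\varphi_j(X)^2-1\qquad\text{and}\qquad\sum_{j\notin D}c_j^2\varphi_j(X)\varphi_j(X') \]
have second moments $O(\sum c_j^4)\to0$. Apply Lindeberg's theorem to the signs, conditionally on $(X,X')$. It shows that $(g_n(X),g_n(X'))$ converges in law to $\calN(0,I_2)$.

For each $q>0$, the first two moments of $\mu\{|g_n|\le q\}$ therefore converge to $p$ and $p^2$, where $p=\PP(|\calN(0,1)|\le q)$. So $\mu\{|g_n|\le q\}\to p$ in probability. By \eqref{e:var} and \eqref{e:resid}, up to $o_P(1)$ the fraction $\mathcal C_n$ lies between $\mu\{|g_n|\le q_\gamma-\delta\}$ and $\mu\{|g_n|\le q_\gamma+\delta\}$. Let $\delta\downarrow0$. \qed

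\subsection{Proof of Lemma \ref{l:design}}

Symmetrisation and the maximal inequality for Rademacher sums give
\[ \E\max_{j\le N'}|\Delta_j(g)|\le2C_\varphi\sqrt{2\log(2N')/n}\;\E(\Pn g^2)^{1/2}\lesssim h_n\|g\|. \]
Given the design, $e_j$ is centred normal with variance at most $C_\varphi^2\sigma^2/n$. The other two bounds in part 1 follow from a union bound, using the Gaussian tail bound and Hoeffding's inequality respectively.

For part 2 we use the restricted isometry theorem for bounded orthonormal systems; see \cite{rv} and \cite[Theorem 12.31]{fr}. It states that there is a universal constant $C$ with the following property. If $\delta\in(0,1)$ and $n\ge CC_\varphi^2\delta^{-2}s\log^4N'$, then with probability at least $1-(N')^{-\log^3N'}$ every principal submatrix of $(\Delta_j(\varphi_{j'}))_{j,j'\le N'}$ of order at most $s$ has operator norm at most $\delta$.

Let $D=\{j:|\theta_j|>n^{-1/2}\}$ and $f_D=\sum_{j\in D}\theta_j\varphi_j$. By \eqref{e:adm}, $D\subset[N]$, and after increasing $\kappa<1$ we have $|D|\le n^\kappa$. Take $s=\lceil3n^\kappa\rceil$ and $\delta=n^{-c}/2$ with $c<(1-\kappa)/2$. This gives the first inequality, and also
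\[ |\Delta(f_D-g)|_S\le\delta\|f_D-g\|\le\delta(\|f_0-g\|+\eta_n), \]
because $\|f_0-f_D\|\le\eta_n$. By part 1, $\max_S|\Delta(f_0-f_D)|_S=O_P(n^{\kappa/2}h_n\eta_n)$, which is at most $\delta\eta_n$ w.h.p. Adding the two bounds gives the second inequality. \qed

\subsection{Proof of Lemma \ref{l:radius}}

Under $\Psi$, the variable $Q=\|f-\hat f\|^2$ has the law of $\sum_i\nu_iZ_i^2$. Here the $Z_i$ are independent standard normal, and the $\nu_i$ are the eigenvalues of the covariance, with sum $V$. Markov's inequality gives $\rho_n^2\le V/\gamma$. As in \cite{nsz},
\[ 1-\gamma\le\E\exp(1-Q/\rho_n^2)\le\exp(1)\,(1+2V/\rho_n^2)^{-1/2}, \]
so $\rho_n^2\gtrsim V$. By Lemma~\ref{l:design}, w.h.p.\ $\Phi'\Phi\ge(n/2)I$ for all $\pi$ and all $m\le n^\kappa$. Then $\Sigma\le(2\sigma^2/n)I$, which bounds the trace. The variance of $Q$ is $2\sum_i\nu_i^2\le2V\max(\lambda_{m+1},2\sigma^2/n)$, and Chebyshev's inequality gives the last claim. \qed

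\subsection{Proof of Lemma \ref{l:select}}

Note that $u^2\asymp\log n$. Fix $0<\delta'<\min\{1/4,\delta/\omega,\delta^2/(8\sigma^2)\}$, and let
\[ I=\{j:\log n<j\le N,\ \sqrt n|\theta_j|\le\delta'\omega u\}. \]
Since $a_i^2=o(i^{-1-2\alpha})$, only $o(m_n^*)=o(k)$ indices of $[N]$ lie outside $I$. We may ignore them.

Put $\zeta_j=\sqrt n(z_j-\theta_j)$ and $\xi_j=\sqrt ne_j$. Then $\E\xi_j^2=\E\zeta_j\xi_j=\sigma^2$, and
\[ \Gamma_{jj'}:=\E\zeta_j\zeta_{j'}=\sigma^21\{j=j'\}+\langle f_0^2\varphi_j,\varphi_{j'}\rangle-\theta_j\theta_{j'}. \]
As $f_0$ is bounded, Bessel's inequality gives $\sup_j\sum_{j'}\Gamma_{jj'}^2<\infty$. By duality, flatness implies $\sum_j\langle f_0^2,\varphi_j^2-1\rangle^2<\infty$. Hence $\Gamma_{jj}=\omega^2+o(1)$ uniformly in $j\in I$.

Let $Y$ be a linear combination of $\zeta_j,\zeta_{j'},\xi_j$ with coefficients $O(u)$. It is a sum of $n$ centred i.i.d.\ terms, each bounded by $Ch_n(1+|\varepsilon_l|)$. A Taylor expansion gives, uniformly in $j$ and $j'$,
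\begin{equation}\label{e:cgf}
\log\E\exp(Y)=\tfrac12\E Y^2+O(nh_n^3)=\tfrac12\E Y^2+o(1).
\end{equation}

\emph{Many scores are large.} Let $p=(1-\delta')u/\omega$, and for $j\in I$ define
\[ U_j=\frac{\exp(p\zeta_j)}{\E\exp(p\zeta_j)}\,1\{|\zeta_j-p\omega^2|\le\delta'\omega u/4\}. \]
Apply Chernoff's bound under the tilted law, using \eqref{e:cgf} with the coefficients $p\pm\delta'u/(4\omega)$. This gives $0\le1-\E U_j\le2\exp(-\delta'^2u^2/32+o(u^2))\to0$. Moreover, for large $n$,
\[ U_j\le\exp\Big(\frac{u^2}2\big[(1-\delta')(1-\delta'/2)+o(1)\big]\Big)\le B:=(N/k)^{1-\delta'}. \]
If $|\Gamma_{jj'}|\le\log^{-2}n$, then \eqref{e:cgf} gives $\E U_jU_{j'}\le\exp(p^2\Gamma_{jj'}+o(1))=1+o(1)$. For each $j$ there are $O(\log^4n)$ other indices $j'$, and for these $\E U_jU_{j'}\le B$. Since $B\log^4n=o(N)$, Chebyshev's inequality yields $\sum_{j\in I}U_j=(1+o_P(1))N$.

So w.h.p.\ at least $N/(2B)>k$ of the $U_j$ are non-zero. For these indices $\zeta_j\ge(1-2\delta')\omega u$, whence $\sqrt n|z_{\pi(k)}|\ge(1-3\delta')\omega u$. It follows that every $j\in I\cap\pi([k])$ has $|\zeta_j|\ge(1-4\delta')\omega u$.

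\emph{A large score determines the noise.} Apply Markov's inequality and \eqref{e:cgf} to $Y=(u/\omega)\zeta_j\pm(\delta u/\sigma^2)\xi_j$. Uniformly in $j\in I$,
\[ \PP_0\big(\zeta_j\ge(1-4\delta')\omega u,\ |\xi_j-\sigma^2u/\omega|>\delta u\big)\le2\exp\Big(-\frac{u^2}2\Big[1-8\delta'+\frac{\delta^2}{\sigma^2}+o(1)\Big]\Big). \]
By the choice of $\delta'$ this is $o(k/N)$. The same bound holds for $(-\zeta_j,-\xi_j)$. Summing over $j\in I$ and applying Markov's inequality completes the proof. \qed

\subsection{Proof of Lemma \ref{l:scores}}

\emph{Part 1.} Let $\bar\theta_j=\operatorname{sign}(\theta_j)(|\theta_j|-n^{-1/5})_+$, which vanishes for $j>N$, and let $\bar f=\sum_j\bar\theta_j\varphi_j$. By \eqref{e:adm}, $\|f_0-\bar f\|=O(n^{-c})$. By Lemma~\ref{l:design}, $\max_{j\le N}|z_j-\theta_j|=O_P(h_n)$. So w.h.p.\ $\tilde\theta_j=\bar\theta_j=0$ unless $|\theta_j|>n^{-1/5}/2$, which holds for $O(n^{2/5})$ indices. Soft thresholding is 1-Lipschitz, and therefore
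\[ \sum_{j\le N}|\tilde\theta_j-\bar\theta_j|=O_P(n^{2/5}h_n)=O_P(n^{-1/11}). \]
By part 1 of Lemma~\ref{l:design}, uniformly in $j\le N$,
\[ w_j-\theta_j-e_j=\Delta_j(f_0-\bar f)+\sum_{j'\le N}(\bar\theta_{j'}-\tilde\theta_{j'})\Delta_j(\varphi_{j'})=O_P(n^{-c}h_n). \]
Similarly, $|\hat\sigma-(\Pn\varepsilon^2)^{1/2}|\le(\Pn(f_0-\bar f)^2)^{1/2}+\|\bar f-\tilde f\|_\infty=O_P(n^{-c})$. Decreasing $c$ gives part 1.

\emph{Part 2.} Let $\vartheta_j=\sqrt n\theta_j/\sigma$ and $Z_j=\sqrt ne_j/(\sigma^2\Pn\varphi_j^2)^{1/2}$, with $Z_j=\varepsilon_1/\sigma$ if the denominator vanishes. Each $Z_j$ is standard normal. Part 1 and Lemma~\ref{l:design} give $\max_{j\le N}|\sqrt nw_j/\sigma-\vartheta_j-Z_j|=O_P(n^{-c})$.

For $k\le2N$ put $u_k^2=2\log(N\log^2n/(2k))$, so that $4\le u_k^2\lesssim\log n$ for large $n$. The number $\sqrt n\,\hat t(k)/\hat\sigma=(u_k^2+2\log2)^{1/2}$ exceeds $u_k$ by at least $c/\sqrt{\log n}$. Hence w.h.p., for all $j\le N$ and $k\le2N$,
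\begin{equation}\label{e:imply}
|w_j|\ge\hat t(k)\quad\Longrightarrow\quad|\vartheta_j+Z_j|\ge u_k.
\end{equation}
For $u\ge2$ the function $\vartheta\mapsto\PP(|\vartheta+Z_j|\ge u)$ is even, and its second derivative is at most $u\exp(-u^2/8)$ on $[-u/2,u/2]$. On this interval, therefore,
\[ \PP(|\vartheta+Z_j|\ge u)\le\exp(-u^2/2)+\vartheta^2u\exp(-u^2/8). \]
Let $H_k=\{j\le N:|\vartheta_j|>u_k/2\}$, and let $Y_k$ count the $j\in[N]\setminus H_k$ with $|\vartheta_j+Z_j|\ge u_k$. Since $\sum_j\min(\vartheta_j^2,u_k^2)\lesssim s_n\log n$,
\begin{equation}\label{e:counts}
|H_k|\lesssim\frac{s_n\log n}{u_k^2},\qquad\E Y_k\le\frac{2k}{\log^2n}+Cs_n(\log n)\,u_k\exp(-u_k^2/8).
\end{equation}
If \eqref{e:imply} holds and $k/2<\hat k\le k$, then $|H_k|+Y_k>k/2$. Apply Markov's inequality and sum over the powers of two $k\in[Ks_n,2N]$. This gives
\[ \PP_0(\hat k>Ks_n)\le o(1)+\sum_k\Big(\frac4{\log^2n}+\frac{Cs_n\log n}{ku_k^2}\Big). \]
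The first terms sum to $O(1/\log n)$. For the second terms, fix $\kappa\in(1/(1+2b),1)$ and recall that $s_n\lesssim n^{1/(1+2b)}$. If $k\le n^\kappa$, then $u_k^2\gtrsim\log n$, so these terms sum to at most $C/K$. Those with $k>n^\kappa$ sum to $O(s_nn^{-\kappa}\log n)=o(1)$. Thus $\hat k=O_P(s_n)$.

\emph{Part 3.} Fix $K$ and let $k=\lceil Ks_n\rceil$. Then $u_k^2\asymp\log n$, so \eqref{e:counts} gives $|H_k|=O(s_n)$ and $\E Y_k=o(s_n)$. The set $D\cup H_k$ is nonrandom and $\E e_j^2=\sigma^2/n$. With part 1, this gives
\[ |w-\theta|_{D\cup H_k}^2=O_P(s_n/n)=o_P(\epsilon_n^2). \]
If $\hat k\le k$ and \eqref{e:imply} holds, then at most $Y_k=o_P(s_n)$ elements of $\pi([\hat k])$ lie outside $H_k$. Since $\max_{j\le N}(w_j-\theta_j)^2=O_P(h_n^2)$, they contribute $o_P(\epsilon_n^2)$ in total. By part 2, the limiting probability of $\hat k>k$ is arbitrarily small for large $K$. \qed

\section{Proof of the corollaries}\label{s:cor}

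Let $p=2/(1+2\beta)$ and $G(t)=\#\{j:|\theta_j|>t\}$. Suppose that $G(t)\sim c_0t^{-p}$ as $t\downarrow0$, with $c_0>0$. Then $a_i\sim(c_0/i)^{1/p}$, so \eqref{e:rv} holds, and
\begin{equation}\label{e:power}
T(k_n)\sim\frac{k_nt_n^2}{2\beta}\sim\frac{c_0}{2\beta}\,t_n^{2-p}.
\end{equation}
It remains to find $c_0$ and to check the second condition in \eqref{e:adm}.

\subsection{Proof of Corollary \ref{c:series}}

Here $G(t)=\sum_j1\{j<|Z_j|^pt^{-p}\}$ is a sum of independent indicators. Its mean differs from $t^{-p}\E|Z_1|^p$ by at most one, and its variance is at most its mean. By Chebyshev's inequality and the Borel--Cantelli lemma, $t^pG(t)\to\E|Z_1|^p$ almost surely along every geometric sequence $t\downarrow0$ with rational ratio. Monotonicity of $G$ extends this to $t\downarrow0$.

Since all moments are finite, almost surely $|Z_j|\le j^\beta$ for all large $j$. For large $n$ this gives $|\theta_j|\le n^{-1/2}$ for all $j>N$. The first claim follows from Theorem~\ref{t:exact} and \eqref{e:power}. For the second, apply Theorem~\ref{t:band} conditionally on $(|Z_j|)$. \qed

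\subsection{Proof of Corollary \ref{c:jump}}

Let $f_0$ have jumps $J_1,\dots,J_q$ at the distinct points $\xi_1,\dots,\xi_q$. Integration by parts and the Riemann--Lebesgue lemma give, for a constant $C>0$,
\[ k|\theta_{2k}|=C\Big|\sum_{s=1}^qJ_s\sin k\xi_s\Big|+o(1),\qquad k|\theta_{2k+1}|=C\Big|\sum_{s=1}^qJ_s\cos k\xi_s\Big|+o(1). \]
In particular $\theta_j=O(1/j)$, so \eqref{e:adm} holds.

By Weyl's theorem, the points $(k\xi_1,\dots,k\xi_q)$ are equidistributed in the closed subgroup of the torus that they generate. The two bounded sequences above therefore have limiting empirical distributions, say the laws of $V_1$ and $V_2$. Averaging their squares gives $\E V_1^2+\E V_2^2=C^2\sum_sJ_s^2>0$. So $c_0=\E V_1+\E V_2$ exists and is positive.

The same limiting distributions arise on every window $x<tk\le x'$ as $t\downarrow0$. Cutting the range of $tk$ into short windows, we obtain
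\[ t\,\#\{k:|\theta_{2k}|>t\}=t\,\#\{k:k|\theta_{2k}|>tk\}\to\int_0^\infty\PP(V_1>x)\,dx=\E V_1, \]
and likewise for the sine coefficients. Hence $G(t)\sim c_0/t$ and $\beta=1/2$. For $N=n$ we have $t_n^2=\sigma^2(\log n)/n$, and the claim follows from Theorem~\ref{t:exact} and \eqref{e:power}. \qed

\begin{thebibliography}{99}\small
\bibitem{abdj} F. Abramovich, Y. Benjamini, D. Donoho and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.} 34 (2006).
\bibitem{bn} E. Belitser and N. Nurushev. Needles and straw in a haystack: robust confidence for possibly sparse sequences. \emph{Bernoulli} 26 (2020).
\bibitem{beran} R. Beran and L. D\"umbgen. Modulation of estimators and confidence sets. \emph{Ann. Statist.} 26 (1998).
\bibitem{bgt} N. Bingham, C. Goldie and J. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{burt} D. Burt, C. Rasmussen and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. \emph{J. Mach. Learn. Res.} 21 (2020).
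\bibitem{cailow} T. Cai and M. Low. Adaptive confidence balls. \emph{Ann. Statist.} 34 (2006).
\bibitem{cs} I. Castillo and B. Szab\'o. Spike and slab empirical Bayes sparse credible sets. \emph{Bernoulli} 26 (2020).
\bibitem{dj} D. Donoho and I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields} 99 (1994).
\bibitem{fr} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{hill} B. Hill. A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3 (1975).
\bibitem{li} K.-C. Li. Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17 (1989).
\bibitem{nicklszabo} R. Nickl and B. Szab\'o. A sharp adaptive confidence ball for self-similar functions. \emph{Stochastic Process. Appl.} 126 (2016).
\bibitem{nvdg} R. Nickl and S. van de Geer. Confidence sets in sparse regression. \emph{Ann. Statist.} 41 (2013).
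\bibitem{ns25} D. Nieman and B. Szab\'o. Adaptive sparse variational approximations for Gaussian process regression. arXiv:2504.03321 (2025).
\bibitem{nsz22} D. Nieman, B. Szab\'o and H. van Zanten. Contraction rates for sparse variational approximations in Gaussian process regression. \emph{J. Mach. Learn. Res.} 23 (2022).
\bibitem{nsz} D. Nieman, B. Szab\'o and H. van Zanten. Uncertainty quantification for sparse spectral variational approximations in Gaussian process regression. \emph{Electron. J. Stat.} 17 (2023), 2250--2288. arXiv:2212.11031.
\bibitem{nychka} D. Nychka. Bayesian confidence intervals for smoothing splines. \emph{J. Amer. Statist. Assoc.} 83 (1988).
\bibitem{ober} S. Ober, C. Rasmussen and M. van der Wilk. The promises and pitfalls of deep kernel learning. \emph{UAI} (2021).
\bibitem{od} M. Ohannessian and M. Dahleh. Rare probability estimation under regularly varying heavy tails. \emph{COLT} (2012).
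\bibitem{ray} K. Ray. Adaptive Bernstein--von Mises theorems in Gaussian white noise. \emph{Ann. Statist.} 45 (2017).
\bibitem{rs} J. Rousseau and B. Szab\'o. Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. \emph{Ann. Statist.} 48 (2020).
\bibitem{rv} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61 (2008).
\bibitem{sz} R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.} 91 (1954).
\bibitem{svv} B. Szab\'o, A. van der Vaart and H. van Zanten. Frequentist coverage of adaptive nonparametric Bayesian credible sets. \emph{Ann. Statist.} 43 (2015).
\bibitem{titsias} M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. \emph{AISTATS} (2009).
\bibitem{travis} L. Travis and K. Ray. Pointwise uncertainty quantification for sparse variational Gaussian process regression with a Brownian motion prior. \emph{NeurIPS} (2023).
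\bibitem{vansoom} M. Van Soom and I. De Boi. On basis function selection for sparse Gaussian process regression. arXiv:2609.26624 (2026).
\bibitem{weissman} I. Weissman. Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.} 73 (1978).
\bibitem{zz} C.-H. Zhang and S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. Ser. B} 76 (2014).
\end{thebibliography}

\end{document}
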